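# Kernels as features revisited: On a short proof from first principles

Claude

*Autonomous unpublished manuscript*

**Abstract** A kernel with a large margin can be traded for a small set of explicit features. Balcan, Blum and Vempala (2006) proved that kernel evaluations on $O(\frac1\varepsilon[\frac1{\gamma^2}+\ln\frac1\delta])$ unlabeled examples yield $O(\frac1{\gamma^2}\log\frac1{\varepsilon\delta})$ features that, with probability $1-\delta$, retain a quarter of the margin $\gamma$ on all but an $\varepsilon$ fraction of the distribution. We give a short proof of this theorem, for the same mapping and the same margin, covering both Gaussian and $\pm1$ projections. The sampling stage is analyzed by a potential that halves whenever a new example falls short of the margin. The projection stage is reduced to the sign of a single sum of independent terms. The Johnson-Lindenstrauss lemma is not needed, and the only tail bound we quote is Markov's inequality.

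## 1. Introduction

A kernel $K(x,y)=\phi(x)\cdot\phi(y)$ lets a learning algorithm use linear separators in a space too large to write down. Balcan et al. (2006) showed that when the data has margin $\gamma$ in this space, a small explicit space will do nearly as well. Their mapping has two stages. The first projects $\phi(x)$ onto the span of $O(\frac1\varepsilon[\frac1{\gamma^2}+\ln\frac1\delta])$ random unlabeled examples, which takes only calls to $K$. The second multiplies the result by a random matrix with $O(\frac1{\gamma^2}\log\frac1{\varepsilon\delta})$ columns. Their main result (Theorem 3 there) says that with probability $1-\delta$, the mapped data is separable with error at most $\varepsilon$ at margin $\gamma/4$.

The simplest complete proof we know of is still the original one. For the first stage, it decomposes both the target and each new example into parts inside and outside the current span, and computes how the residual of the target changes. It then compares the resulting adaptive process with a sequence of coin flips and applies a Chernoff bound. For the second stage, it quotes the Johnson-Lindenstrauss lemma for Gaussian and $\pm1$ matrices and applies it to three vectors. From the three lengths it recovers a dot-product, and it carries the errors through the quotient that defines the cosine.

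Here we replace these steps by two short lemmas, both proved in full.

* **Sampling.** We never compute the new residual, since one trial point in the enlarged span bounds it. We also use a potential that vanishes as soon as the span contains a good separator. Its expectation shrinks by a fixed factor with every example and bounds the failure probability directly, so no counting of successes or comparison with coins is required.
* **Projection.** We never estimate the length of a projected vector. The inequality $2st\le s^2+t^2$ removes the denominator of the cosine *before* any probability is computed. The margin is then preserved whenever one sum of i.i.d. terms with positive mean is positive. One calculation bounds this event for both kinds of matrix.

### 1.1. Relation to earlier work

The mapping, the two-stage plan, the use of the target's distance from the span as a measure of progress, and the final averaging step are due to Balcan et al. (2006); see also the survey of Blum (2006). Our trial point is a Perceptron update, analyzed as in the relaxation method (Agmon, 1954; Novikoff, 1962). Exponential potentials are standard in the study of processes with drift (Hajek, 1982).

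Sample bounds of the same order as in the first stage are known for the Perceptron (Littlestone, 1989; Hanneke and Kontorovich, 2021) and for the SVM (Hanneke and Kontorovich, 2026). Those results must control the output of a learning algorithm, where we need only the existence of a separator, and their proofs are longer. As stated, they also bound the error at margin zero, which does not suffice for the second stage.

For the Johnson-Lindenstrauss (1984) lemma in the form used by Balcan et al., see Arriaga and Vempala (1999) and Achlioptas (2003). Shi et al. (2012) work out the three-length argument for cosines in the Gaussian case. Kabán (2015) bounds the distortion of dot-products, and Tadić et al. (2024) study both dot-products and cosines. Once we have reduced the margin to a single sum, our calculation is the usual one behind Bernstein's inequality, together with the familiar device of linearizing a square by an auxiliary Gaussian (see, e.g., Hsu et al., 2012). Thus the individual devices are classical. Our contribution is the shorter route to the theorem.

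### 1.2. Outline of this paper

Section 2 fixes notation. Section 3 treats the sampling stage. Section 4 treats the projection stage and proves the theorem, and Section 5 concludes.

## 2. Notation and definitions

Let $P$ be a distribution over labeled examples $(x,\ell)\in X\times\{-1,+1\}$, and let $D$ be the distribution of $x$. Let $K(x,y)=\phi(x)\cdot\phi(y)$, where $\phi$ takes values in a real Hilbert space, the $\phi$-space. Throughout, $\varepsilon,\delta\in(0,1)$ and $\gamma\in(0,1]$.

For a mapping $F$, write $F(P)$ for the distribution of $(F(x),\ell)$. We call $F(P)$ *separable with error $\varepsilon$ at margin $\gamma$* if some vector $w$ satisfies

$$\Pr_{(x,\ell)\leftarrow P}\left[\frac{\ell\,(w\cdot F(x))}{\|w\|\,\|F(x)\|}<\gamma\right]\le\varepsilon,$$

where a zero denominator counts as an error. If this holds for $F=\phi$ with error $0$, then $P$ *has margin $\gamma$ in the $\phi$-space*.

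We assume this from now on, and fix such a $w$ of unit length. It is convenient to represent an example by the unit vector $z=\ell\,\phi(x)/\|\phi(x)\|$. The assumption then reads

$$w\cdot z\ge\gamma\quad\text{with probability }1.$$

Labels and scaling do not affect a span, so $\mathrm{span}(z_1,\dots,z_n)=\mathrm{span}(\phi(x_1),\dots,\phi(x_n))$ depends only on unlabeled data. For a finite-dimensional subspace $Y$, we write $\mathrm{proj}(h,Y)$ for the orthogonal projection of $h$ onto $Y$, and $\mathrm{dist}(h,Y)$ for the distance from $h$ to $Y$.

## 3. The sampling stage

Call a subspace $Y$ *$\varepsilon$-good* if it contains a vector $v$ with

$$\|v\|\le1\qquad\text{and}\qquad\Pr_z[v\cdot z<\gamma/2]\le\varepsilon .$$

**Lemma 1.** *For independent examples $z_1,\dots,z_n$,*

$$\Pr[\mathrm{span}(z_1,\dots,z_n)\text{ is not $\varepsilon$-good}]\le 2^{4/\gamma^2}(1-\varepsilon/2)^n .$$

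**Proof.** Let $\Psi(Y)=0$ if $Y$ is $\varepsilon$-good, and let $\Psi(Y)=2^{4\,\mathrm{dist}(w,Y)^2/\gamma^2}\ge 1$ otherwise. Enlarging $Y$ never increases $\Psi$.

Suppose $Y$ is not $\varepsilon$-good, and let $v=\mathrm{proj}(w,Y)$. Since $\|v\|\le1$, a random $z$ has $v\cdot z<\gamma/2$, and hence $(w-v)\cdot z>\gamma/2$, with probability greater than $\varepsilon$. For such a $z$, the point $v+\frac\gamma2z$ of $\mathrm{span}(Y,z)$ satisfies

$$\left\|w-v-\tfrac\gamma2z\right\|^2=\|w-v\|^2-\gamma\,(w-v)\cdot z+\tfrac{\gamma^2}4\le\mathrm{dist}(w,Y)^2-\tfrac{\gamma^2}4,$$

so adding $z$ at least halves $\Psi$. Therefore

$$\mathbf E_z\,\Psi(\mathrm{span}(Y,z))\le(1-\varepsilon/2)\,\Psi(Y).$$

This also holds for $\varepsilon$-good $Y$, where both sides are $0$. Applying it $n$ times, starting from $\Psi(\{0\})=2^{4/\gamma^2}$, gives $\mathbf E\,\Psi(\mathrm{span}(z_1,\dots,z_n))\le2^{4/\gamma^2}(1-\varepsilon/2)^n$. The lemma follows because $\Psi\ge1$ on every subspace that is not $\varepsilon$-good. □

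We now recall how Balcan et al. (2006) obtain coordinates on the span. Draw $x_1,\dots,x_n$ independently from $D$, and let $Y=\mathrm{span}(\phi(x_1),\dots,\phi(x_n))$. Take a Cholesky factorization $M=U^TU$ of the matrix $M=(K(x_i,x_j))_{i,j}$, and define

$$F_2(x)=(K(x,x_1),\dots,K(x,x_n))\,U^+,$$

where $U^+$ is the pseudoinverse of $U$. (We keep their numbering of the mappings.)

If $B$ has columns $\phi(x_1),\dots,\phi(x_n)$, then $F_2(x)=T(\phi(x))$ for the linear map $T(h)=h^TBU^+$. Since $BU^+(BU^+)^T=B(B^TB)^+B^T$ is the orthogonal projection onto $Y$, we have

$$T(h)\cdot T(h')=\mathrm{proj}(h,Y)\cdot h'\qquad\text{for all }h,h'. \tag{1}$$

In particular, $T$ never increases lengths, and it preserves dot-products with vectors of $Y$.

## 4. The projection stage

Let $A$ be an $n\times k$ matrix, independent of the sample, whose entries are i.i.d. and either $N(0,1)$ or uniform on $\{-1,+1\}$. The final mapping is

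$$F_3(x)=\tfrac1{\sqrt k}\,F_2(x)A .$$

**Lemma 2.** *If $u,y\in R^n$ have length at most $1$ and $u\cdot y\ge\gamma/2$, then*

$$\Pr_A\left[uA\cdot yA\le\tfrac\gamma4\,\|uA\|\,\|yA\|\right]\le e^{-\gamma^2k/800}.$$

**Proof.** For a column $a$ of $A$, put $p=u\cdot a$, $q=y\cdot a$, and

$$Q=\tfrac15\left(pq-\tfrac\gamma8(p^2+q^2)\right).$$

The $k$ columns give independent copies $Q_1,\dots,Q_k$ of $Q$. Since $\|uA\|\,\|yA\|\le\frac12(\|uA\|^2+\|yA\|^2)$, the event in the lemma implies

$$Q_1+\dots+Q_k\le0 .$$

We have $\mathbf E\,pq=u\cdot y\ge\gamma/2$, $\mathbf E\,p^2=\|u\|^2\le1$ and $\mathbf E\,q^2=\|y\|^2\le1$. So $\mathbf E\,Q\ge\lambda$, where $\lambda=\gamma/20$.

Next we bound the size of $Q$. For either kind of entry, $\mathbf E\,e^{tp}\le e^{t^2/2}$ for all real $t$ (for signs, apply $\cosh s\le e^{s^2/2}$ to each coordinate). With an independent $g\sim N(0,1)$, it follows that

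$$\mathbf E\,e^{p^2/4}=\mathbf E\,e^{gp/\sqrt2}\le\mathbf E\,e^{g^2/4}=\sqrt2,$$

and likewise for $q$. As $|Q|\le\frac15(\frac12+\frac18)(p^2+q^2)=\frac18(p^2+q^2)$, Cauchy-Schwarz gives $\mathbf E\,e^{|Q|}\le\sqrt2<\frac32$.

Finally, expand the exponential and use $\lambda^m\le\lambda^2$ for $m\ge2$:

$$\mathbf E\,e^{-\lambda Q}\le1-\lambda\,\mathbf E\,Q+\lambda^2\left(\mathbf E\,e^{|Q|}-1\right)\le1-\lambda^2/2 .$$

By Markov's inequality, $\Pr[\sum_jQ_j\le0]\le(\mathbf E\,e^{-\lambda Q})^k\le e^{-\lambda^2k/2}=e^{-\gamma^2k/800}$. □

Together, the two lemmas give Theorem 3 of Balcan et al. (2006) with explicit constants. Our $n$ and $k$ are their $d_2$ and $d_3$.

**Theorem 1.** *Suppose $P$ has margin $\gamma$ in the $\phi$-space, and let*

$$n\ge\frac4\varepsilon\left[\frac3{\gamma^2}+\ln\frac2\delta\right],\qquad k\ge\frac{800}{\gamma^2}\ln\frac4{\varepsilon\delta}.$$

*Then with probability at least $1-\delta$ over $x_1,\dots,x_n$ and $A$, the distribution $F_3(P)$ is separable with error $\varepsilon$ at margin $\gamma/4$.*

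**Proof.** By Lemma 1, $Y$ is $\frac\varepsilon2$-good except with probability at most $2^{4/\gamma^2}e^{-\varepsilon n/4}\le\delta/2$. Fix such a sample and a vector $v\in Y$ witnessing this, and let $u=T(v)$. Our separator is $uA$.

Consider an example with $v\cdot z\ge\gamma/2$, and let $y=T(z)$. By (1), $u$ and $y$ have length at most $1$ and $u\cdot y=v\cdot z\ge\gamma/2$. Moreover, $yA$ is a positive multiple of $\ell F_3(x)$. So by Lemma 2, $uA$ fails to give this example margin $\gamma/4$ with probability at most $\varepsilon\delta/4$ over $A$. (The event in Lemma 2 includes the case of a zero denominator.)

The examples that have $v\cdot z\ge\gamma/2$ and fail in this way thus have expected mass at most $\varepsilon\delta/4$. By Markov's inequality, their mass is at most $\varepsilon/2$ with probability at least $1-\delta/2$. The examples with $v\cdot z<\gamma/2$ add at most $\varepsilon/2$ more. □

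Constructing $F_3$ takes $n$ unlabeled examples, $O(n^2)$ calls to $K$, and $O(n^3+n^2k)$ arithmetic operations. Each evaluation then takes $n$ calls to $K$ and $O(nk)$ operations. None of these costs involves the dimension of the $\phi$-space.

### 4.1. A few extensions

The results of Balcan et al. (2006) on the first stage alone (their Lemma 1, Corollary 1 and Theorem 1) follow as well. If $n\ge\frac2\varepsilon[\frac3{\gamma^2}+\ln\frac1\delta]$, which is less than they require, then $Y$ is $\varepsilon$-good with probability at least $1-\delta$. A witness $v=\sum_i\alpha_i\phi(x_i)$ has error at most $\varepsilon$ at margin $\gamma/2$ in the $\phi$-space, and by (1) so does $T(v)$ on $F_2(P)$. The vector $(\alpha_1,\dots,\alpha_n)$ has error at most $\varepsilon$ on the raw features $(K(x,x_1),\dots,K(x,x_n))$.

The proof also tolerates an imperfect target. Suppose only that $\Pr_z[w\cdot z<\gamma]\le\alpha$. In the definition of a good subspace, replace the event "$v\cdot z<\gamma/2$" by "$v\cdot z<\gamma/2$ and $w\cdot z\ge\gamma$". Lemma 1 holds with the same proof, and Theorem 1 holds with error $\alpha+\varepsilon$ for the same $n$ and $k$.

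## 5. Conclusions

The theorem of Balcan, Blum and Vempala comes down to two one-step estimates. Each unlabeled example multiplies a bound on the probability of a bad span by $1-\Omega(\varepsilon)$. Each column of $A$ multiplies a bound on the probability of losing an example's margin by $1-\Omega(\gamma^2)$. The first estimate sets the number of examples and the second sets the number of features. We have not tried to optimize the constants in either.

## References

Achlioptas, D. (2003). Database-friendly random projections. *Journal of Computer and System Sciences, 66*(4), 671–687.

Agmon, S. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics, 6*, 382–392.

Arriaga, R. I., & Vempala, S. (1999). An algorithmic theory of learning: Robust concepts and random projection. *Proceedings of the 40th Symposium on Foundations of Computer Science* (pp. 616–623).

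Balcan, M.-F., Blum, A., & Vempala, S. (2006). Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning, 65*, 79–94.

Blum, A. (2006). Random projection, margins, kernels, and feature-selection. *Subspace, Latent Structure and Feature Selection*, LNCS 3940 (pp. 52–68). Springer.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability, 14*(3), 502–525.

Hanneke, S., & Kontorovich, A. (2021). Stable sample compression schemes: New applications and an optimal SVM margin bound. *Algorithmic Learning Theory*. arXiv:2011.04586.

Hanneke, S., & Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Hsu, D., Kakade, S. M., & Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability, 17*(52), 1–6.

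Johnson, W. B., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics, 26*, 189–206.

Kabán, A. (2015). Improved bounds on the dot product under random projection and random sign projection. *Proceedings of the 21st ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*.

Littlestone, N. (1989). From on-line to batch learning. *Proceedings of the Second Annual Workshop on Computational Learning Theory* (pp. 269–284).

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Proceedings of the Symposium on the Mathematical Theory of Automata, 12*, 615–622.

Shi, Q., Shen, C., Hill, R., & van den Hengel, A. (2012). Is margin preserved after random projection? *Proceedings of the 29th International Conference on Machine Learning*. arXiv:1206.4651.

Tadić, T., Becker, C., & Neville, J. (2024). Node similarities under random projections: Limits and pathological cases. arXiv:2404.10148.
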